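\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\title[Necessary conditions for convergence of empirical Laplacians]{Necessary Conditions for the Convergence of Empirical Laplacians and a Sharp Threshold in the Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Laws of large numbers for the random graph Laplacians
\[
D_{\epsilon,n}f(p)=\frac1{n\epsilon^{d+2}}\sum_{j=1}^nK\Bigl(\frac{p-X_j}{\epsilon}\Bigr)(f(X_j)-f(p))
\]
assume that the sample has a smooth density $g$, whose gradient appears in the limit. We ask whether convergence forces this gradient to exist. For $K(t)=e^{-|t|^\beta}$ the answer is yes if $\beta>1$ and no if $\beta\le1$.

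For $\beta>1$ and an arbitrary sampling measure on a $C^2$ submanifold, we prove that at almost every point the operators are bounded in probability if and only if the measure has a harmonic derivative in the sense of Stein and Zygmund. In that case $g$ is approximately differentiable and the operators converge to the usual weighted Laplacian. For $\beta\le1$ we construct a nowhere approximately differentiable density for which they converge almost everywhere. For more general radial kernels the threshold is the decay rate $\pi/2$ of the Mellin transform. The proof also gives a local Fatou theorem for the heat equation that assumes only vertical boundedness.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Laplacian eigenmaps~\cite{BN03} represent a data set by the low eigenvectors of a weighted graph built on it, and the usual justification of the method is a limit theorem. Take independent points $X_1,\dots,X_n$ with law $\mu$ on a $d$-dimensional submanifold $M\subset\R^N$, and a kernel $K(t)=\psi(|t|)$. The empirical Laplacian and its mean are
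\begin{align}
D_{\epsilon,n}f(p)&=\frac1{n\epsilon^{d+2}}\sum_{j=1}^nK\Bigl(\frac{p-X_j}{\epsilon}\Bigr)(f(X_j)-f(p)),\label{eq:emp}\\
D_\epsilon f(p)&=\frac1{\epsilon^{d+2}}\int K\Bigl(\frac{p-q}{\epsilon}\Bigr)(f(q)-f(p))\,d\mu(q).
\end{align}
If $\mu$ has a smooth density $g$, and if $\epsilon_n\to0$ and $n\epsilon_n^{d+2}\to\infty$, then $D_{\epsilon_n,n}f(p)$ converges in probability to
\begin{equation}\label{eq:limit}
\Delta_Kf(p)=\sigma_K\Bigl(\nabla f\cdot\nabla g+\frac g2\,\Delta_Mf\Bigr)(p),
\qquad \sigma_K=\int_{\R^d}\psi(|t|)\,t_1^2\,dt,
\end{equation}
where $\Delta_M$ is the Laplace--Beltrami operator.

Results of this kind go back to Belkin--Niyogi~\cite{BN08}, Gin\'e--Koltchinskii~\cite{GK06} and Hein--Audibert--von Luxburg~\cite{HAL07}. Akwei--Rogers--Teplyaev~\cite{ART25} lower the assumption on $g$ to $C^1$, admit kernels subject only to moment and cancellation conditions, and treat samples confined to a subset of $\R^d$. Other extensions allow singular points~\cite{BQWZ12,PT25} or replace the distance by a divergence~\cite{Xu26}. All of these give sufficient conditions, and they suggest that the choice of $\psi$ matters little, since it enters~\eqref{eq:limit} only through a constant.

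The weakening of hypotheses in~\cite{ART25} raises the converse question. Assume nothing about $\mu$, and suppose that~\eqref{eq:emp} converges at the points of a set of positive volume. \emph{Must $g$ have a gradient there, and must the limit be~\eqref{eq:limit}?} Nothing of the sort is true at a single point $p$, because any density that is continuous and symmetric about $p$ gives convergence. On a set of positive volume the hypothesis is still weak. It controls only signed averages centered in the set, and it involves no integrability in $p$.

We find that the answer depends on the kernel, through the Mellin transform
\[
\widehat\psi(z)=\int_0^\infty\psi(r)\,r^{z-1}\,dr.
\]
Our conclusions are as follows.
\begin{itemize}
\item Suppose $\widehat\psi$ decays no faster than $e^{-\omega|\im z|}$ for some $\omega<\pi/2$. Then, almost everywhere, boundedness of~\eqref{eq:emp} forces $g$ to be approximately differentiable, and the only possible limit is~\eqref{eq:limit}. This covers the Gaussian, indicator, triangular and Epanechnikov kernels, and $e^{-|t|^\beta}$ for $\beta>1$.
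\item If $\psi$ is also holomorphic in a sector, as for the Gaussian, then boundedness is equivalent to convergence almost everywhere. Both are equivalent to a differentiability property of $\mu$ that does not involve $K$.
\item Suppose $\widehat\psi$ decays at least as fast as $e^{-\pi|\im z|/2}$, up to a power of $|z|$. Then~\eqref{eq:emp} can converge almost everywhere for a density that is nowhere approximately differentiable. This covers $e^{-|t|^\beta}$ for $\beta\le1$ and $(1+|t|^2)^{-\gamma/2}$ for $\gamma>d+2$, all of which satisfy the hypotheses of~\cite[Theorem 2.10]{ART25}.
\end{itemize}
An approximately differentiable function agrees with a $C^1$ function off a set of small measure~\cite[3.1.16]{Fed69}. So for kernels of the first type the $C^1$ hypothesis of~\cite{ART25} is necessary in the sense of Lusin.

The closest earlier results that we know belong to classical differentiation theory. On the line, Marcinkiewicz--Zygmund~\cite{MZ36} and Ash~\cite{Ash67} deduce differentiability almost everywhere from symmetric and more general difference quotients. Their theorems are the prototype for the indicator kernel with $d=1$. Stein--Zygmund~\cite{SZ64} and Stein~\cite[Chapter VIII]{Ste70} use harmonic extensions for the same purpose, and we take the notion of a harmonic derivative from them. Their hypotheses bound the absolute values of differences, rather than a signed average. Signed first moments appear in the rectifiability criteria of Mayboroda--Volberg~\cite{MV09} and Villa~\cite{Vil19}, which concern one derivative less than we do.

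Section~\ref{sec:main} contains the positive results, Theorems~\ref{thm:main} and~\ref{thm:single}. It ends with Corollary~\ref{cor:sets}, which applies them to the cancellation condition that~\cite{ART25} imposes at boundary points.

Section~\ref{sec:harm} provides the main tool. Vertical bounds on a harmonic function do not give nontangential bounds, even under growth restrictions; see Kahane--Katznelson~\cite{KK71}. Theorem~\ref{thm:cone} shows that they do if the height is allowed to range over a complex sector, however thin. The proof adapts the treatment of Taylor coefficients in the theorems of Hartogs and Siciak~\cite{Sic69} on separate analyticity. As a by-product, Corollary~\ref{cor:heat} shows that the heat extension of a distribution converges at almost every point where it is vertically bounded. The local Fatou theorem of Hattemer~\cite{Hat64} assumes bounds in parabolic regions, and the comparison of maximal functions by Fefferman--Stein~\cite{FS72} assumes an $L^p$ bound.

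The counterexample is in Section~\ref{sec:example}. Like the examples in~\cite{KK71}, it superposes approximations at widely separated scales. Our threshold has an analogue in control theory, where the heat equation is null controllable~\cite{LR95} but the equation for the Poisson semigroup is not~\cite{Koe17}. We do not classify non-radial kernels, or radial kernels whose Mellin transforms satisfy neither of our two bounds.

\section{Differentiability of the sampling density}\label{sec:main}

The goals of this section are Theorem~\ref{thm:main}, which describes the points where the empirical Laplacian is bounded on all test functions, and Theorem~\ref{thm:single}, which treats one function at a time. We use two results from Section~\ref{sec:harm}, whose proofs are independent of this section.

Throughout, $M\subset\R^N$ is an embedded $C^2$ submanifold of dimension $d\ge1$, possibly $\R^d$ itself. The law $\mu$ is any Borel probability measure on $M$. It may be carried by an arbitrary subset and may have a singular part, and $g$ denotes the density of its absolutely continuous part. ``Almost every'' refers to volume, and $\lambda$ is Lebesgue measure on $\R^d$. A \emph{test function} is a bounded $C^2$ function on $M$.

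A \emph{kernel} is a function $K(t)=\psi(|t|)$ with $\psi$ nonincreasing, $\sigma_K>0$ and
\begin{equation}\label{eq:decay}
|\psi(r)|\le C(1+|r|)^{-\gamma}\quad\text{for some }\gamma>d+2.
\end{equation}
Note that $\sigma_K$ is a dimensional constant times $\widehat\psi(d+2)$. We fix length scales with
\begin{equation}\label{eq:eps}
\epsilon_n\downarrow0,\qquad n\epsilon_n^{d+2}\to\infty,\qquad \epsilon_n-\epsilon_{n+1}=o(\epsilon_n^2),
\end{equation}
for example $\epsilon_n=n^{-a}$ with $0<a<1/(d+2)$.

\begin{definition}
A kernel is \emph{resolving} if there are $\omega\in(0,\pi/2)$ and $\eta>0$ such that
\begin{equation}\label{eq:resolving}
|\widehat\psi(z)|\ge e^{-\omega|\im z|}
\end{equation}
whenever $d+1-\eta\le\re z\le d+2+\eta$ and $|\im z|$ is large. It is \emph{analytic} if $\psi$ extends holomorphically to some sector $|\arg r|<\theta$ and satisfies~\eqref{eq:decay} there.
\end{definition}

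The kernel $e^{-|t|^\beta}$ is analytic and has $\widehat\psi(z)=\Gamma(z/\beta)/\beta$. By Stirling's formula it is resolving exactly when $\beta>1$. A profile that is smooth on $[0,1]$, vanishes beyond $1$, and does not vanish to infinite order at $1$ is also resolving, since integration by parts shows that $|\widehat\psi(z)|$ is comparable to a power of $|z|$ for large $|\im z|$.

Write $P(x,t)=c_d\,t(t^2+|x|^2)^{-(d+1)/2}$ for the Poisson kernel of the upper half-space $\R^{d+1}_+$, and put $\Gamma_L(x_0)=\{(x,t):|x-x_0|\le Lt,\ 0<t\le1\}$.

\begin{definition}
Let $h$ be a compactly supported distribution on $\R^d$ with Poisson integral $U$. We call $h$ \emph{Abel bounded} at $x_0$ if $U$ is bounded on every $\Gamma_L(x_0)$. It has \emph{Abel value} $b$ at $x_0$ if $U\to b$ as $t\to0$ in every $\Gamma_L(x_0)$. A measure has a \emph{harmonic derivative} at $x_0$ if each of its first partial derivatives has an Abel value there.
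\end{definition}

Our statements are local, so we work in one chart. Let $B\subset\R^d$ be an open ball, and let $\Theta$ parametrize a piece of $M$ as a $C^2$ graph over a neighborhood of $\overline{2B}$, with $M\setminus\Theta(2B)$ at positive distance from $\Theta(B)$. Countably many such sets $\Theta(B)$ cover $M$. Let $G$ be the metric in the chart and $\nu$ the pullback of $\mu|_{\Theta(2B)}$. The absolutely continuous part of $\nu$ has density $\rho=(g\circ\Theta)\sqrt{\det G}$.

Recall that a function is approximately differentiable at a point if it is differentiable there along a set of density one.

\begin{theorem}\label{thm:main}
Let $K$ be resolving, and consider these statements about $p=\Theta(x)$.
\begin{enumerate}
\item[(i)] For every test function $f$, the sequence $D_{\epsilon_n,n}f(p)$ is bounded in probability.
\item[(ii)] The measure $\nu$ has a harmonic derivative at $x$.
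\item[(iii)] The density $g$ is approximately differentiable at $p$. Moreover, for every analytic kernel $K'$ and every test function $f$, the empirical Laplacian formed with $K'$ converges in probability to $\Delta_{K'}f(p)$, where $\nabla g$ in~\eqref{eq:limit} is the approximate gradient.
\end{enumerate}
For almost every $x\in B$ we have $\mathrm{(i)}\Rightarrow\mathrm{(ii)}\Leftrightarrow\mathrm{(iii)}$, and all three are equivalent if $K$ is analytic. Whether or not $K$ is analytic, at almost every point where \textup{(i)} holds, the only possible limit in probability of $D_{\epsilon_n,n}f(p)$ is $\Delta_Kf(p)$.
\end{theorem}

\begin{theorem}\label{thm:single}
Let $K$ be resolving and fix a test function $f$. For almost every $p$ at which $D_{\epsilon_n,n}f(p)$ is bounded in probability, there is a number $b$ such that, for every analytic kernel $K'$, the empirical Laplacian of $f$ at $p$ formed with $K'$ converges in probability to $\sigma_{K'}b$.
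\end{theorem}

We pass from boundedness to convergence by the local Fatou theorem.

\begin{theorem}[{Calder\'on~\cite{Cal50}; see~\cite[Chapter VII]{Ste70}}]\label{thm:calderon}
Let $U$ be harmonic in $\R^{d+1}_+$ and bounded on $\Gamma_1(x)$ for each $x$ in a measurable set $E$. Then for almost every $x\in E$, the function $U$ has a finite limit as $t\to0$ in every $\Gamma_L(x)$.
\end{theorem}

We need a little more notation. Almost every $x\in B$ is a \emph{Lebesgue point}, meaning that $|\nu-\rho(x)\lambda|(B(x,r))=o(r^d)$. For $p=\Theta(x)$ this implies
\begin{equation}\label{eq:growth}
\sup_{r>0}r^{-d}\mu(B(p,r))<\infty.
\end{equation}
Given a test function $f$, put $F=f\circ\Theta$ and $\xi_f=G^{-1}\nabla F$. This $C^1$ vector field represents the gradient of $f$.

To \emph{normalize at $x_0$} is to make an affine change of coordinates after which $x_0=0$ and $G(0)$ is the identity. By Lemma~\ref{lem:transfer}, this preserves Abel boundedness and Abel values at the point. After normalizing we have $\xi_f(0)=\nabla F(0)$ and, with $r=|y-x|$,
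\begin{equation}\label{eq:freeze}
\begin{aligned}
|\Theta(y)-\Theta(x)|&=r+O\bigl(r(|x|+r)\bigr),\qquad |\Theta(y)-\Theta(x)|\asymp r,\\
F(y)-F(x)&=\nabla F(0)\cdot(y-x)+O\bigl(r(|x|+r)\bigr).
\end{aligned}
\end{equation}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:single}]
We consider only Lebesgue points. By Lemma~\ref{lem:sample} we may replace $D_{\epsilon_n,n}$ by $D_{\epsilon_n}$, for every kernel. Theorem~\ref{thm:single} is then the combination of Lemmas~\ref{lem:value} and~\ref{lem:converge}.

Apply Lemma~\ref{lem:value} to $d$ test functions that agree on $\Theta(B)$ with the coordinates of the chart. Their gradients form a basis at each point, so (i) implies (ii) almost everywhere.

At almost every point where (ii) holds, Lemma~\ref{lem:approx} shows that $\rho$ is approximately differentiable, with gradient equal to the Abel value of $\nabla\nu$. Apply Lemma~\ref{lem:converge} with a function $\rho_0$ that has the same value and gradient as $\rho$ at this point. This gives (iii). Since the Gaussian is both analytic and resolving, (iii) implies (ii) almost everywhere by the first implication. If $K$ is analytic, (iii) contains (i).

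Finally, suppose that $D_{\epsilon_n}f(p)\to b$ at one of the points just considered. Take $\zeta=1$ in~\eqref{eq:synth} and let $t\to0$. Splitting the $s$-integral into dyadic intervals and using~\eqref{eq:average}, we see that the right side tends to $b\,\widehat\chi_1(d+2)/\widehat\psi(d+2)$. By Lemma~\ref{lem:converge} for the profile $\chi_1$, the left side tends to $\Delta_Kf(p)\,\widehat\chi_1(d+2)/\widehat\psi(d+2)$. The common factor is nonzero, so $b=\Delta_Kf(p)$.
\end{proof}

\begin{lemma}\label{lem:sample}
Suppose \eqref{eq:growth} holds and $f$ is a test function. Then $D_{\epsilon_n,n}f(p)-D_{\epsilon_n}f(p)\to0$ in probability, and for every $b\in\R$
\begin{equation}\label{eq:average}
\limsup_{t\to0}\frac1t\int_t^{2t}|D_\epsilon f(p)-b|\,d\epsilon\le\limsup_{n\to\infty}|D_{\epsilon_n}f(p)-b|.
\end{equation}
\end{lemma}

\begin{proof}
We have $|f(q)-f(p)|\le C|q-p|$. By~\eqref{eq:decay} and~\eqref{eq:growth}, the variance of $D_{\epsilon,n}f(p)$ is therefore at most $C/(n\epsilon^{d+2})$, which proves the first claim. For the same reason the nondecreasing function
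\[
J(\epsilon)=\int\psi(|q-p|/\epsilon)\,|f(q)-f(p)|\,d\mu(q)
\]
is at most $C\epsilon^{d+1}$. For $\epsilon_{n+1}\le\epsilon\le\epsilon_n$, monotonicity of $\psi$ gives
\[
\bigl|D_\epsilon f(p)-(\epsilon_n/\epsilon)^{d+2}D_{\epsilon_n}f(p)\bigr|\le\epsilon^{-d-2}\bigl(J(\epsilon_n)-J(\epsilon_{n+1})\bigr).
\]
By~\eqref{eq:eps}, the intervals $[\epsilon_{n+1},\epsilon_n]$ that meet $[t,2t]$ have length $o(t^2)$. So the average of the right side over $[t,2t]$ is at most $t^{-d-3}o(t^2)J(3t)=o(1)$. Since $\epsilon_n/\epsilon\to1$, we obtain~\eqref{eq:average}.
\end{proof}

The next lemma is the only place where~\eqref{eq:resolving} is used. It builds Poisson kernels at complex heights from real dilates of $K$. Given a polynomial $Q$, define for $\re\zeta>0$
\[
\chi_\zeta(r)=Q(\zeta\partial_\zeta)\bigl[(d+1)c_d\,\zeta(\zeta^2+r^2)^{-(d+3)/2}\bigr].
\]
Then $\chi_t(|y-x|)(y-x)=Q(t\partial_t)\nabla_xP(x-y,t)$ for real $t$. In each sector $|\arg\zeta|\le\kappa<\pi/2$ we have
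\begin{equation}\label{eq:chi}
|\chi_\zeta(r)|+r|\chi_\zeta'(r)|\le C|\zeta|(|\zeta|+r)^{-d-3}.
\end{equation}

\begin{lemma}\label{lem:synth}
Let $K$ be resolving. There are $\kappa,\eta>0$, a real polynomial $Q$ with $Q(0)\neq0$, and functions $a_\zeta$, indexed by $|\zeta|=1$, $|\arg\zeta|\le\kappa$, such that $|a_\zeta(s)|\le C\min(s^{1+\eta},s^{-\eta})$ and
\begin{equation}\label{eq:synth}
\int\chi_{t\zeta}(|q-p|)(f(q)-f(p))\,d\mu(q)=\int_0^\infty D_{ts}f(p)\,a_\zeta(s)\frac{ds}s
\end{equation}
for all $t>0$, all test functions $f$ and all $p$ satisfying~\eqref{eq:growth}. Moreover
\[
\int_0^\infty a_1(s)\frac{ds}s=\frac{\widehat\chi_1(d+2)}{\widehat\psi(d+2)}\neq0.
\]
\end{lemma}

\begin{proof}
Shrink $\eta$ so that $\eta<\min(1,\gamma-d-2)$. By~\eqref{eq:resolving}, $\widehat\psi$ has finitely many zeros $z_j$ in the closed strip, which we list with multiplicity. Put $Q(u)=\prod_j(u+d+2-z_j)$. The zeros are symmetric under conjugation and $\widehat\psi(d+2)>0$, so $Q$ is real and $Q(0)\ne0$. The beta integral gives, with a constant $c>0$,
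\[
\widehat\chi_\zeta(z)=c\,Q(z-d-2)\,\zeta^{z-d-2}\,\Gamma\Bigl(\frac z2\Bigr)\Gamma\Bigl(\frac{d+3-z}2\Bigr).
\]
The product of gamma functions is at most a power of $|z|$ times $e^{-\pi|\im z|/2}$. Choose $0<\kappa<\pi/2-\omega$. Then $\widehat\chi_\zeta/\widehat\psi$ is holomorphic and decays exponentially in the strip, uniformly in $\zeta$. Define
\[
a_\zeta(s)=\frac1{2\pi i}\int\frac{\widehat\chi_\zeta(z)}{\widehat\psi(z)}\,s^{d+2-z}\,dz,
\]
where the integral is over any vertical line in the strip. The two edges give the bound on $a_\zeta$. Since $\int_0^\infty\psi(r/s)s^{-z}\,ds/s=r^{-z}\widehat\psi(z)$, Mellin inversion yields
\[
\chi_\zeta(r)=\int_0^\infty s^{-d-2}\psi(r/s)\,a_\zeta(s)\frac{ds}s,\qquad r>0.
\]
Integrating against $r^{d+1}dr$ gives the last assertion. To get~\eqref{eq:synth}, use $\chi_{t\zeta}(r)=t^{-d-2}\chi_\zeta(r/t)$ and integrate against $(f-f(p))\,d\mu$. Fubini's theorem applies because $\epsilon^{-d-2}J(\epsilon)\le C/\epsilon$.
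\end{proof}

\begin{lemma}\label{lem:value}
Let $K$ be resolving and $f$ a test function. For almost every $x_0\in B$ at which $D_{\epsilon_n}f(\Theta(x_0))$ is bounded, the derivative of $\nu$ in the constant direction $\xi_f(x_0)$ has an Abel value at $x_0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sample}, the Lebesgue points in question form a countable union of measurable sets $E$, on each of which both~\eqref{eq:growth} and $\sup_{t>0}t^{-1}\int_t^{2t}|D_\epsilon f|\,d\epsilon$ are uniformly bounded. Fix one such set. Summing over dyadic intervals of $s$ shows that~\eqref{eq:synth} is bounded uniformly in $p\in\Theta(E)$, $t$ and $\zeta$.

Normalize at a density point $x_0$ of $E$. Let $U$ be the Poisson integral of $\nabla F(0)\cdot\nabla\nu$. Then $V=Q(t\partial_t)U$ extends holomorphically in the height, by
\[
V(x,\zeta)=\int\chi_\zeta(|y-x|)\,\nabla F(0)\cdot(y-x)\,d\nu(y).
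\]
Let $x\in E$, $|\zeta|\le1$ and $|\arg\zeta|\le\kappa$. We compare $V(x,\zeta)$ with the left side of~\eqref{eq:synth} at the point $\Theta(x)$ and the height $\zeta$. The part of $\mu$ outside the chart contributes $O(1)$. By~\eqref{eq:freeze}, \eqref{eq:chi} and~\eqref{eq:growth}, the rest of the difference is at most
\[
C\int\frac{|\zeta|\,|y-x|\,(|x|+|y-x|)}{(|\zeta|+|y-x|)^{d+3}}\,d\nu(y)\le C\Bigl(1+\frac{|x|}{|\zeta|}\Bigr).
\]
Thus $|V(x,\zeta)|\le C(1+|x|/|\zeta|)$, and Theorem~\ref{thm:cone} shows that $U$ is bounded on every $\Gamma_L(0)$. In the original coordinates, $\xi_f(x_0)\cdot\nabla\nu$ is Abel bounded at $x_0$.

To apply Theorem~\ref{thm:calderon} we need a distribution that does not depend on $x_0$. Take
\begin{equation}\label{eq:div}
\dv(\xi_f\nu)=\xi_f(x_0)\cdot\nabla\nu+\dv\bigl((\xi_f-\xi_f(x_0))\nu\bigr).
\end{equation}
The last term has an Abel value at the Lebesgue point $x_0$. Indeed, choose $\rho_0\in C_c^\infty(2B)$ with $\rho_0(x_0)=\rho(x_0)$. If $\nu$ is replaced by $\rho_0\lambda$, the term becomes a continuous function. On $\Gamma_L(x_0)$ this replacement changes its Poisson integral by at most
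\[
C_L\int P(x_0-y,t)\,d|\nu-\rho_0\lambda|(y),
\]
which tends to zero.

Hence $\dv(\xi_f\nu)$ is Abel bounded almost everywhere on $E$. By Theorem~\ref{thm:calderon} it has an Abel value almost everywhere on $E$, and~\eqref{eq:div} finishes the proof.
\end{proof}

\begin{lemma}\label{lem:converge}
Let $x_0$ be a Lebesgue point at which $\xi_f(x_0)\cdot\nabla\nu$ has Abel value $b$. Choose $\rho_0\in C_c^\infty(2B)$ with $\rho_0(x_0)=\rho(x_0)$ and $\xi_f(x_0)\cdot\nabla\rho_0(x_0)=b$, and define $g_0$ by $\rho_0=(g_0\circ\Theta)\sqrt{\det G}$. Then at $p=\Theta(x_0)$, for every analytic kernel,
\[
\lim_{\epsilon\to0}D_\epsilon f(p)=\sigma_K\Bigl(\nabla f\cdot\nabla g_0+\frac{g_0}2\Delta_Mf\Bigr)(p).
\]
Here $\psi$ need not be monotone or nonnegative.
\end{lemma}

\begin{proof}
Such a $\rho_0$ exists, because $b=0$ if $\xi_f(x_0)=0$. Cauchy's estimate gives $r|\psi'(r)|\le C(1+r)^{-\gamma}$. Any finite measure at positive distance from $p$ contributes $O(\epsilon^{\gamma-d-2})$ to $D_\epsilon f(p)$, so we may localize freely. Write $\nu=\rho_0\lambda+\nu_1$.

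For the contribution of $\rho_0\lambda$, write $M$ as a graph over its tangent plane at $p$. In these coordinates the distance to $p$ is $|y|(1+O(|y|^2))$, the volume element is $1+O(|y|^2)$, and $\Delta_M$ at $p$ is the Euclidean Laplacian. Replacing the distance by $|y|$ costs at most $C\epsilon^{-d-2}\int_{|y|<1}(1+|y|/\epsilon)^{-\gamma}|y|^3\,dy$, which tends to zero. Since $g_0$ is $C^1$, Taylor expansion as in~\cite[Theorem 2.10]{ART25} gives the stated limit.

For $\nu_1$, normalize at $x_0$. By~\eqref{eq:freeze} its contribution is
\begin{equation}\label{eq:rest}
\epsilon^{-d-2}\int\psi(|y|/\epsilon)\,\nabla F(0)\cdot y\,d\nu_1+O\Bigl(\epsilon^{-d}\int(1+|y|/\epsilon)^{2-\gamma}\,d|\nu_1|\Bigr).
\end{equation}
The error tends to zero because $|\nu_1|(B(0,r))=o(r^d)$ and $\gamma-2>d$. For $0<s\le1$ put
\[
\Phi(r)=r^2\int_1^\infty u\,\psi(ur)\,du,\qquad \varphi^s(y)=\Phi\bigl(\sqrt{s^2+|y|^2}\bigr).
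\]
The function $\Phi$ is holomorphic in a sector, with $\Phi'(r)=-r\psi(r)$ and $|\Phi(r)|\le C(1+|r|)^{2-\gamma}$. Cauchy's estimates on polydiscs of radius $c(s+|y|)$ show that all the $\varphi^s$ lie in a single class $\mathcal A(\Lambda,\gamma-d-2)$ of Lemma~\ref{lem:transfer}. The distribution $\nabla F(0)\cdot\nabla\nu_1$ has Abel value zero at the origin, so by that lemma
\[
\langle\nabla F(0)\cdot\nabla\nu_1,\varphi^s_\epsilon\rangle
=\epsilon^{-d-2}\int\psi\bigl(\sqrt{s^2+|y|^2/\epsilon^2}\bigr)\,\nabla F(0)\cdot y\,d\nu_1
\]
tends to zero with $\epsilon$, uniformly in $s$. For fixed $\epsilon$, its limit as $s\to0$ is the main term of~\eqref{eq:rest}. That term therefore tends to zero too.
\end{proof}

The last lemma is a version for measures of part of the splitting theorem in~\cite[Chapter VIII]{Ste70}.

\begin{lemma}\label{lem:approx}
At almost every $x$ where $\nabla\nu$ has an Abel value $v(x)$, the density $\rho$ is approximately differentiable with gradient $v(x)$.
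\end{lemma}

\begin{proof}
Let $u$ be the Poisson integral of $\nu$ and put $\tilde u=u-t\partial_tu$. At Lebesgue points $\tilde u(x,t)\to\rho(x)$. Interior estimates for the harmonic function $\nabla_xu-v(x)$ give, as $t\to0$ in $\Gamma_1(x)$,
\[
\nabla_x\tilde u=\nabla_xu-t\partial_t\nabla_xu\to v(x),\qquad \partial_t\tilde u=t\Delta_xu\to0.
\]
So $\tilde u(x,t)=\rho(x)+o(t)$. By Egorov's theorem, almost all the points in question are covered by countably many sets $E$ on which this holds uniformly. Fix $x\in E$, let $y\to x$ within $E$, and put $t=|y-x|$. Then
\[
\rho(y)-\rho(x)=\tilde u(y,t)-\tilde u(x,t)+o(t)=v(x)\cdot(y-x)+o(t).
\]
This proves the claim at the density points of $E$.
\end{proof}

For samples on a set $S$, the main hypothesis of~\cite[Theorem 4.5]{ART25} is that the component along $\nabla f(p)$ of
\[
m_\epsilon(p)=\frac1\epsilon\int_{(S-p)/\epsilon}K(t)\,t\,d\lambda(t)
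\]
tends to zero. When $\partial S$ has positive measure, one might expect other behavior to occur on a substantial set, such as a nonzero limit that adds a drift to the operator. Short of blow-up, it does not.

\begin{cor}\label{cor:sets}
Let $K$ be resolving and analytic, and let $S\subset\R^d$ have finite positive measure. For almost every $p\in S$, as $\epsilon\to0$, either $m_\epsilon(p)\to0$ or $m_\epsilon(p)$ is unbounded.
\end{cor}

\begin{proof}
Let $\mu$ be uniform on $S$. At a density point of $S$ the approximate gradient of $g$ is zero, and Taylor expansion gives
\[
\lambda(S)D_\epsilon f(p)=\nabla f(p)\cdot m_\epsilon(p)+\tfrac12\sigma_K\Delta f(p)+o(1).
\]
If $m_\epsilon(p)$ is bounded, then (i) of Theorem~\ref{thm:main} holds. At almost every such point (iii) then holds, with convergence along all $\epsilon\to0$ by Lemma~\ref{lem:converge}. Hence $\nabla f(p)\cdot m_\epsilon(p)\to0$ for every $f$.
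\end{proof}

\section{Harmonic functions bounded at complex heights}\label{sec:harm}

We now prove the two facts about harmonic functions that were used above, Theorem~\ref{thm:cone} and Lemma~\ref{lem:transfer}, and apply them to the heat equation.

\begin{theorem}\label{thm:cone}
Let $U$ be harmonic in $\R^{d+1}_+$, let $Q$ be a polynomial with $Q(0)\ne0$, and put $V=Q(t\partial_t)U$. Let $E\subset\R^d$ have density one at the origin, and let $0<\kappa<\pi/2$. Suppose that for each $x\in E$ the function $V(x,\cdot)$ extends holomorphically to $\{|\arg\zeta|<\kappa,\ 0<|\zeta|<1\}$, with
\[
|V(x,\zeta)|\le A_0(1+|x|/|\zeta|).
\]
Then $U$ is bounded on every $\Gamma_L(0)$.
\end{theorem}

No growth condition on $U$ is needed. The reason is that Lemma~\ref{lem:step} below estimates $V$ at a point using only values at greater heights.

\begin{proof}
We may take $Q$ monic of degree $m$, so that $V=\sum_{j=0}^mq_jt^j\partial_t^jU$ with $q_m=1$ and $q_0=Q(0)$. For harmonic $Z$ we have $\Delta(t^jZ)=2jt^{j-1}\partial_tZ+j(j-1)t^{j-2}Z$. By induction,
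\begin{equation}\label{eq:poly}
\Delta^mV=2^mm!\,\partial_t^{2m}U,\qquad\Delta^{m+1}V=0.
\end{equation}

Fix $L\ge1$ and put $A=(2L+3)A_0$ and $R=\frac14\sin\kappa$. Let $H(\tau)$ be the larger of $A$ and the maximum of $|V|$ on the compact set $\Gamma_L(0)\cap\{t\ge\tau\}$. Since $E$ has density one at the origin, there is $t_0\le1/2$ such that Lemma~\ref{lem:step} applies at every $(x_0,t)\in\Gamma_L(0)$ with $t\le t_0$. The set~\eqref{eq:above} lies in $\Gamma_L(0)$, at heights at least $t$. For $\tau<t_0$ it follows that
\[
H(\tau)\le\max\bigl(H(t_0),\,C\sqrt{AH(\tau)}\bigr).
\]
Hence $H(\tau)\le\max(H(t_0),C^2A)$, and $V$ is bounded on every $\Gamma_L(0)$.

If $m\ge1$, then~\eqref{eq:poly} and interior estimates give $|\partial_t^{2m}U|\le Ct^{-2m}$ on each cone. Integrating downward from $t=1$ gives $|\partial_t^jU|\le Ct^{-j}$ for $1\le j\le2m$. So $q_0U=V-\sum_{j\ge1}q_jt^j\partial_t^jU$ is bounded.
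\end{proof}

\begin{lemma}\label{lem:step}
Given $m\ge0$ and $0<R\le1/4$, there are $\delta>0$ and $C\geq1$ with the following property. Let $\Delta^{m+1}V=0$ in $\R^{d+1}_+$ and fix $(x_0,t)$. Suppose that for all $x\in B(x_0,t)$ outside a set of measure $\delta t^d$, the function $V(x,\cdot)$ extends holomorphically to $|\zeta-t|<2Rt$ with modulus at most $A$. If $H\ge A$ bounds $|V|$ on
\begin{equation}\label{eq:above}
\{(x,s):|x-x_0|\le s-t\le t\},
\end{equation}
then $|V(x_0,t)|\le C\sqrt{AH}$.
\end{lemma}

\begin{proof}
By scaling we may take $(x_0,t)=(0,1)$. We use the standard interior analyticity estimate for $\Delta^{m+1}$, which follows from the analyticity of its fundamental solution. There are $c\le1\le C_1$, depending only on $d$ and $m$, such that a solution bounded by $H$ on the ball of radius $r$ about $(0,t_1)$ extends holomorphically to a neighborhood of
\[
\{(z,\zeta)\in\mathbb C^d\times\mathbb C:\ |z|\le cr,\ |\zeta-t_1|\le cr\},
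\]
with modulus at most $C_1H$. Take $r=cR/16$ and $t_1=1+2r$. The ball then lies in~\eqref{eq:above}.

Consider the Taylor coefficients $b_k(z)=\partial_t^kV(z,t_1)/k!$. Cauchy's estimate gives
\[
|b_k(z)|\le C_1H(cr)^{-k}\qquad\text{for complex }|z|\le cr.
\]
At the non-exceptional real points it gives the better bound $|b_k(x)|\le AR^{-k}$. If $\delta$ is small, Lemma~\ref{lem:two} applies in the ball of radius $cr$ and yields
\[
|b_k(0)|\le\sqrt{C_1AH}\,(crR)^{-k/2}=\sqrt{C_1AH}\,(4r)^{-k}.
\]
So the Taylor series at $t_1$ of the real-analytic function $V(0,\cdot)$ converges, and represents it, within distance $4r$. Since $t_1-1=2r$, we get $|V(0,1)|\le2\sqrt{C_1AH}$.
\end{proof}

We have used the following form of the two-constants theorem.

\begin{lemma}\label{lem:two}
There is $\delta_0=\delta_0(d)>0$ such that the following holds for $0<A\le H$. Let $\phi$ be holomorphic with $|\phi|\le H$ in the unit ball of $\mathbb C^d$. If $|\phi|\le A$ on the real unit ball outside a set of measure $\delta_0$, then $|\phi(0)|\le\sqrt{AH}$.
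\end{lemma}

\begin{proof}
Assume $A<H$. By polar coordinates, some real diameter meets the exceptional set in length at most $\delta_1=C\delta_0^{1/d}$. Restrict $\phi$ to the complex disc with that diameter. The subharmonic function $v=\log(|\phi|/A)/\log(H/A)$ is at most $1$, and it is at most $0$ at the non-exceptional real points.

In either half-disc, the harmonic measure at $z$ of the semicircle is at most $C|z|$. That of the exceptional set is at most $\delta_1/|\im z|$, by comparison with the half-plane. Hence $v(z)\le\min(1,\,C|z|+\delta_1/|\im z|)$. Average over a small fixed circle about $0$, and then take $\delta_0$ small. This gives $v(0)\le1/2$.
\end{proof}

Next we show that the Poisson kernel may be exchanged for other analytic functions. For $\Lambda,\eta>0$, let $\mathcal A(\Lambda,\eta)$ be the class of smooth $\varphi$ on $\R^d$ such that, for some $s\in(0,1]$ and all multi-indices $\alpha$,
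\[
|\partial^\alpha\varphi(x)|\le\Lambda^{|\alpha|+1}|\alpha|!\,(s+|x|)^{-|\alpha|}(1+|x|)^{-d-\eta}.
\]
Write $\varphi_\epsilon=\epsilon^{-d}\varphi(\cdot/\epsilon)$.

\begin{lemma}\label{lem:transfer}
Let $h$ be a compactly supported distribution with Poisson integral $U$. There are $L,C$, depending only on $d,\Lambda,\eta$, such that for all $\varphi\in\mathcal A(\Lambda,\eta)$, $b\in\R$ and $\epsilon>0$,
\begin{equation}\label{eq:transfer}
\Bigl|\langle h,\varphi_\epsilon\rangle-b\int\varphi\Bigr|\le C\int\frac{\Omega(2\epsilon(1+|x|))}{(1+|x|)^{d+\eta}}\,dx,
\end{equation}
where $\Omega(\tau)=\sup\{|U(x,t)-b|:|x|\le Lt,\ t\le\tau\}$.

Consequently, $h$ is Abel bounded at $0$ if and only if $\langle h,\varphi_\epsilon\rangle$ is bounded uniformly on each class. It has Abel value $b$ there if and only if $\langle h,\varphi_\epsilon\rangle\to b\int\varphi$ uniformly on each class. Both notions are invariant under invertible linear changes of variable.
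\end{lemma}

\begin{proof}
For a small $c=c(d,\Lambda)\le1$, the series
\[
\Psi(x,t)=\sum_{k\ge0}\frac{(-1)^kt^{2k+1}}{(2k+1)!}\Delta^k\varphi(x)
\]
defines a harmonic function on $|t|<2c(s+|x|)$. It satisfies $\Psi=0$ and $\partial_t\Psi=\varphi$ at $t=0$, and
\[
(s+|x|)^{-1}|\Psi|+|\nabla\Psi|\le C(1+|x|)^{-d-\eta}.
\]
For $\tau>0$ let $Z(x,t)=U(\epsilon x,\epsilon t+\tau)-b$. This function is bounded and smooth up to $t=0$, and $|\nabla Z|=O(1/|x|)$ at infinity. Apply Green's identity to $Z$ and $\Psi$ on $\{0<t<c(s+|x|),\ |x|<T\}$. The lateral boundary contributes $O(T^{-\eta})$. Letting $T\to\infty$ gives
\[
\Bigl|\int Z(x,0)\varphi(x)\,dx\Bigr|\le C\int\bigl(|Z|+t|\nabla Z|\bigr)\Big|_{t=c(s+|x|)}\frac{dx}{(1+|x|)^{d+\eta}}.
\]
Now let $\tau\to0$. The left side tends to that of~\eqref{eq:transfer}, because $P(\cdot,\tau)*\varphi_\epsilon\to\varphi_\epsilon$ uniformly with all derivatives. On the right the heights are at least $cs$, so we may pass to the limit there too. The gradient estimate on balls of radius $t/2$ then gives~\eqref{eq:transfer} with $L=1+2/c$.

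Since $U$ is bounded for $t\ge1$, dominated convergence gives the ``only if'' statements. For the converses, note that $U(x,t)=\langle h,\varphi_t\rangle$ with $\varphi=P(x/t-\cdot\,,1)$, and that these functions lie in a single class when $|x|/t$ is bounded. Finally, an invertible linear map carries each class into another.
\end{proof}

\begin{cor}\label{cor:heat}
Let $h$ be a compactly supported distribution on $\R^d$ and $w(\cdot,s)=e^{s\Delta}h$. Put
\[
w^+(x)=\sup_{s>0}|w(x,s)|,\qquad w^*(x)=\sup_{|y-x|^2\le s}|w(y,s)|.
\]
For almost every $x$ with $w^+(x)<\infty$, the function $w(y,s)$ has a finite limit as $s\to0$ in every region $|y-x|^2\le Ls$. Moreover, there is $C=C(d)$ such that for all $A>0$
\[
\lambda\{w^*>CA\}\le C\,\lambda\{w^+>A\}.
\]
\end{cor}

\begin{proof}
Let $E=\{w^+\le A\}$ and let $U$ be the Poisson integral of $h$. The subordination formula
\[
U(x,\zeta)=\frac{\zeta}{2\sqrt\pi}\int_0^\infty e^{-\zeta^2/4s}\,w(x,s)\,s^{-3/2}\,ds
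\]
extends $U(x,\cdot)$ to $|\arg\zeta|<\pi/6$, with modulus at most $2A$ if $x\in E$. By Theorems~\ref{thm:cone} and~\ref{thm:calderon}, $h$ has an Abel value almost everywhere on $E$. Lemma~\ref{lem:transfer}, applied to translates of the Gaussian, gives the first claim.

For the second, take $L$ from Lemma~\ref{lem:transfer} for a class containing the translates of the Gaussian by vectors of length at most one. Suppose that the Hardy--Littlewood maximal function of $\mathbf 1_{\R^d\setminus E}$ at $x$ is below a small dimensional constant. Then Lemma~\ref{lem:step} applies to $U$, with $R=1/4$, at every point of the infinite cone $|y-x|\le Lt$. Let $H(\tau)<\infty$ be the larger of $2A$ and the supremum of $|U|$ on the part of this cone where $t\geq\tau$. The lemma gives $H(\tau)\le C\sqrt{2AH(\tau)}$. So $|U|\le CA$ on the cone, and $w^*(x)\le CA$ by~\eqref{eq:transfer}. The weak type $(1,1)$ inequality completes the proof.
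\end{proof}

\section{Kernels that do not detect roughness}\label{sec:example}

This section shows that the constant $\pi/2$ in the definition of a resolving kernel is sharp, and that Theorem~\ref{thm:main} fails at the endpoint. We take $M=\R^d$ and assume that, for some $m\geq0$,
\begin{equation}\label{eq:flex}
|\widehat\psi(d+2+i\tau)|\le C(1+|\tau|)^m e^{-\pi|\tau|/2},\qquad\tau\in\R.
\end{equation}
By Stirling's formula this holds for $e^{-|t|^\beta}$ with $0<\beta\le1$. It also holds for $(1+|t|^2)^{-\gamma/2}$, whose Mellin transform is a multiple of $\Gamma(z/2)\Gamma((\gamma-z)/2)$.

\begin{theorem}\label{thm:example}
Let $K$ satisfy~\eqref{eq:flex} and let $S$ be the open unit ball. There are a measurable function $v$ and a probability density $g$ on $S$ with the following properties.
\begin{enumerate}
\item[(a)] On $S$, the density $g$ is bounded below by a positive constant and is H\"older continuous of every order less than one.
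\item[(b)] For almost every $p\in S$ and every test function $f$, in probability,
\[
D_{\epsilon_n,n}f(p)\to\sigma_K\Bigl(v\,\partial_1f+\frac g2\Delta f\Bigr)(p).
\]
\item[(c)] The density $g$ is approximately differentiable at no point of $S$.
\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:main}, the Gaussian empirical Laplacian built from the same sample is unbounded, on some test function, at almost every point of $S$.

The density will depend only on the first coordinate, so we introduce
\[
k(t)=t\int_{\R^{d-1}}\psi\bigl(\sqrt{t^2+|u|^2}\bigr)\,du,\qquad
TW(x,\epsilon)=\frac1{\epsilon^2}\int_\R k\Bigl(\frac{y-x}\epsilon\Bigr)W(y)\,dy.
\]
For $d=1$ this means $k(t)=t\psi(|t|)$. The function $k$ is odd, $\int tk(t)\,dt=\sigma_K$, and $|k(t)|\le C(1+|t|)^{-2-\eta}$ with $\eta=\gamma-d-2$. In particular $TW(x,\epsilon)\to\sigma_KW'(x)$ as $\epsilon\to0$ if $W$ is smooth and periodic.

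\begin{proof}[Proof of Theorem~\ref{thm:example}]
Let $W_j$ be the smoothed square wave given by Lemma~\ref{lem:silent} for $\delta_j=2^{-j-3}$. Put
\[
w_j(y)=\sum_{i=1}^ji\,\ell_iW_i(y/\ell_i),\qquad w=\lim_{j\to\infty} w_j.
\]
Here $1=\ell_0>\ell_1>\cdots>0$ are chosen recursively so that
\begin{equation}\label{eq:scales}
j\,\ell_j^{1/j}\|W_j\|_{C^1}\le2^{-j-1}\ell_{j-1},\qquad \ell_j\|w_{j-1}''\|_\infty\le1.
\end{equation}
Then $|w|\le1/2$ and $|w-w_j|\le\ell_j$. The $j$th term has $C^\alpha$ norm at most $Cj\ell_j^{1-\alpha}\|W_j\|_{C^1}$, which is summable for each $\alpha<1$. So (a) holds for $g(p)=c(1+w(p_1))$ on $S$, where $c$ normalizes the mass.

By the Borel--Cantelli lemma, almost every $y$ satisfies $\dist(y/\ell_j,\mathbb Z)\ge2\delta_j$ for all large $j$. For such $y$ the series
\[
Tw(y,\epsilon)=\sum_jj\,TW_j(y/\ell_j,\epsilon/\ell_j)
\]
converges uniformly in $\epsilon$, since its terms are eventually bounded by $j\delta_j$. Each term has a limit as $\epsilon\to0$, so the sum does too. For $p\in S$, Taylor expansion of $f$, continuity of $g$ and~\eqref{eq:decay} give
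\[
D_\epsilon f(p)=c\,\partial_1f(p)\,Tw(p_1,\epsilon)+\tfrac12\sigma_Kg(p)\Delta f(p)+o(1).
\]
Together with Lemma~\ref{lem:sample}, this proves (b).

Suppose that $g$ were approximately differentiable at a point with first coordinate $y$. Then the functions
\[
s\mapsto\frac{w(y+\ell_js)-w(y)}{j\ell_j}
\]
would tend to zero in measure on $[0,2]$. By~\eqref{eq:scales}, each of them equals $W_j(y/\ell_j+s)$ plus an affine function of $s$, up to an error $O(1/j)$. Along a subsequence $y/\ell_j$ converges modulo $2$, and $W_j(y/\ell_j+s)$ then converges in measure to a square wave with values $0$ and $1$. This square wave would be a limit in measure of affine functions, and hence affine. The contradiction proves (c).
\end{proof}

\begin{lemma}\label{lem:silent}
Assume~\eqref{eq:flex} and let $0<\delta<1/8$. There is a smooth function $W$ of period $2$, equal to $1$ on $[\delta,1-\delta]$ and to $0$ on $[1+\delta,2-\delta]$, such that
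\[
|TW(x,\epsilon)|\le\delta\qquad\text{whenever }\epsilon>0\text{ and }\dist(x,\mathbb Z)\ge2\delta.
\]
\end{lemma}

\begin{proof}
By Mellin inversion and~\eqref{eq:flex}, $\psi$ extends holomorphically to $\re r>0$, with $|\psi(r)|\le C(|r|/\re r)^{m+1}|r|^{-d-2}$. The formula $k(r)=r^d\int\psi(r\sqrt{1+|u|^2})\,du$ extends $k$ from the positive axis to the right half-plane. By oddness $k$ also extends from the negative axis to the left half-plane. In both cases, uniformly in $\epsilon$,
\begin{equation}\label{eq:kbound}
\epsilon^{-2}|k(z/\epsilon)|\le C\Bigl(\frac{|z|}{|\re z|}\Bigr)^{m+1}|z|^{-2}.
\end{equation}

Let $I=(-\delta,\delta)\cup(1-\delta,1+\delta)$, and let $Y$ be the union of
\[
Y_1=(-\infty,-2\delta],\qquad Y_2=[2\delta,1-2\delta],\qquad Y_3=[1+2\delta,\infty).
\]
Fix a smooth function $V_0$ that equals $\mathbf 1_{[0,1]}$ outside $I$. Let $\mathcal X$ be the Banach space of functions $b$ with $(1+|x|)^{3/2}b(x,\epsilon)\in C_0(Y\times(0,\infty))$, with the corresponding supremum norm. It contains $TV$ if $V=V_0$ or $V\in C_c^\infty(I)$. Indeed $TV$ is $O(x^{-2})$ for large $|x|$ and $O(\epsilon^{-2})$ for large $\epsilon$. It is $O(\epsilon^\eta)$ for small $\epsilon$, because $k$ is odd and $V$ is constant within distance $\delta$ of each $x\in Y$.

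We claim that $TV_0$ is in the closure of $T(C_c^\infty(I))$. By the Hahn--Banach theorem it suffices to show the following: if a signed measure $\mathfrak m$ on $Y\times(0,\infty)$ with $\int(1+|x|)^{-3/2}d|\mathfrak m|<\infty$ annihilates that subspace, then it annihilates $TV_0$. For $y\notin Y_j$ put
\[
\phi_j(y)=\int_{Y_j\times(0,\infty)}\epsilon^{-2}k\Bigl(\frac{y-x}\epsilon\Bigr)\,d\mathfrak m(x,\epsilon).
\]
The assumption on $\mathfrak m$ says that $\phi_1+\phi_2+\phi_3=0$ on $I$.

By~\eqref{eq:kbound}, $\phi_1$ extends holomorphically to $\re z>-\delta$, and $-(\phi_2+\phi_3)$ extends holomorphically to $\re z<\delta$. Both are bounded by $C(1+|\im z|)^{m+1}$. They agree on $(-\delta,\delta)$, so together they form an entire function, which is a polynomial by Liouville's theorem. It tends to zero along the positive axis by dominated convergence, so it vanishes. Thus
\[
\phi_1=0\text{ on }(-\delta,\infty),\qquad\phi_2+\phi_3=0\text{ on }(-\infty,\delta).
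\]
The same argument at the other component of $I$ gives
\[
\phi_3=0\text{ on }(-\infty,1+\delta),\qquad\phi_1+\phi_2=0\text{ on }(1-\delta,\infty).
\]
So $\phi_1$ and $\phi_3$ vanish wherever $V_0\ne0$, and $\phi_2$ vanishes wherever $V_0\neq1$. Since $T1=0$, Fubini's theorem gives
\[
\int TV_0\,d\mathfrak m=\int V_0(\phi_1+\phi_3)\,dy+\int(V_0-1)\phi_2\,dy=0.
\]
This proves the claim.

For any $\delta'>0$ we can therefore modify $V_0$ inside $I$ to get a smooth function $V_1$ with $|TV_1(x,\epsilon)|\le\delta'(1+|x|)^{-3/2}$ on $Y\times(0,\infty)$. If $\delta'$ is small enough, $W(y)=\sum_{l\in\mathbb Z}V_1(y-2l)$ has the required properties.
\end{proof}

\end{document}
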